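# Lagrangian Duality for Q-Function Learning in General Spaces (with an Exact Formula for the Duality Gap)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the nonlinear Lagrangian of the Bellman optimality equation has strong duality. Huang (2022) proved the property under three hypotheses: finite state and action spaces, finite expected episode length, and an optimal conjugate policy. The paper shows that for Q-functions confined to a bounded range, strong duality holds on arbitrary Borel spaces with none of these hypotheses, and it computes the saddle value. The paper then lets the range grow and derives an exact formula for the duality gap of bounded Q-functions. When multipliers are importance weights capped at a constant greater than one, the gap vanishes for all bounded rewards if and only if the episode length is uniformly integrable over policies. Under the same condition, the theory extends to maximin Q-functions and, with finitely many actions, to neural networks.

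## 1. Introduction

An optimal Q-function can be sought in two ways: as a fixed point of the Bellman operator, or as a saddle point of a Lagrangian built from that operator. The second way rests on *strong duality*, which allows the optimizations over Q-functions and over multipliers to be exchanged.

For episodic tasks with total reward, Huang (2022, Theorem 2) proved that

$$\min_Q\max_{\lambda\ge0}\mathcal L_\mu(Q,\lambda)=\max_{\lambda\ge0}\min_Q\mathcal L_\mu(Q,\lambda)=J(\mu)\tag{1}$$

when the spaces are finite, every policy terminates in finite expected time, and the conjugate policy $\mu$ is optimal. In finite spaces the last hypothesis can be dropped by standard means, because the problem lifts to a linear program (Mehta and Meyn, 2020; Lu et al., 2022).

Finiteness is a more serious restriction. In an infinite space, optimal values can be unbounded even when rewards are bounded and episodes are short on average. A learner, on the other hand, typically uses bounded Q-values and bounded importance weights. The duality theorems we know for infinite spaces impose sufficient conditions, such as discounting or a Lyapunov function. They do not say which conditions are necessary, or how large the gap is without them.

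Our first contribution is a minimax theorem that needs no finiteness, termination, compactness or continuity assumption. It holds for every bounded range of Q-values and every weight bound $K\ge1$. The saddle value is affine in $K$, and its two coefficients are values of an optimal switching problem (Theorem 1). We also extend (1) itself to every finite-time Borel task and every conjugate policy (Theorem 2).

Our second contribution is an exact formula for the duality gap over all bounded Q-functions, valid for each bounded reward (Theorem 3). We deduce necessary and sufficient conditions for strong duality (Theorem 4). In particular, the gap can be positive even when every policy is optimal.

Lastly, we show that uniform integrability of the episode length gives strong duality over neural networks without a realizability assumption (Theorem 5). It also makes the optimality of maximin Q-functions stable under approximation (Theorem 6).

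## 2. Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be nonempty standard Borel spaces, $P$ a Borel transition kernel, and $R:\mathcal S\to\mathbb R$ a bounded Borel reward. Put $b^\pm=\sup_s\max\{\pm R(s),0\}$ and $b=\max\{b^+,b^-\}$. There is a nonempty Borel set $\mathcal S_\bot$ of **terminal states**, at which $P(\cdot|s,a)$ equals a fixed distribution $\rho$. We call this model an **episodic MDP**.

An episode starts from $(S_0,A_0)\sim\nu$, where $\nu$ is an arbitrary probability measure on $\mathcal S_\bot\times\mathcal A$. A **policy** $\sigma$ chooses $A_1,A_2,\dots$ using the history and private randomness. In particular, countable mixtures of policies are policies. Let $\mathcal F_t$ be the information available once $A_t$ is drawn, so that $S_{t+1}$ has law $P(\cdot|S_t,A_t)$ given $\mathcal F_t$. Write

$$T=\inf\{t\ge1:S_t\in\mathcal S_\bot\},\qquad R_t=R(S_t).$$

The model is an **Episodic Learning Process** (ELP) if $\mathbf E_\sigma[T]<\infty$ for every policy. Then $H=\sup_\sigma\mathbf E_\sigma[T]$ is finite, since otherwise we could mix policies with $\mathbf E[T]\ge2^k$ using weights $2^{-k}$. In an ELP we set

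$$Z=\sum_{t=1}^TR_t,\qquad J(\sigma)=\mathbf E_\sigma[Z],\qquad J^*=\sup_\sigma J(\sigma).$$

The value $J^*$ does not depend on $\nu$. The finite ELPs of Huang (2022) are ELPs in this sense (Appendix A).

We write $m(f)=\int f\,dm$, and regard functions of $s$ as functions of $(s,a)$. Sums over $t<T$ start at $t=0$. With $\gamma(s)=\mathbb 1[s\notin\mathcal S_\bot]$, define

$$r(s,a)=\int R(s')P(ds'|s,a),\qquad \mathcal Pf(s,a)=\int\gamma(s')f(s')P(ds'|s,a).$$

A **Q-function** is a real function $Q(s,a)$ such that $Q$ and $V_Q(s)=\sup_aQ(s,a)$ are universally measurable. The bounded ones form the class $\mathcal Q_b$, which contains all bounded Borel functions. The **Bellman operator** and the **Lagrangian** are

$$\mathcal BQ=r+\mathcal PV_Q,\qquad \mathcal L(Q,\lambda)=\nu(Q)+\lambda(\mathcal BQ-Q),$$

where $\lambda$ is a finite nonnegative measure on $\mathcal S\times\mathcal A$. Huang's Lagrangian with conjugate policy $\pi$ is the case in which $\nu$ is the law of $(S_T,A_T)$ under $\pi$. All our results hold for every $\nu$, and hence for every conjugate policy.

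The **occupation measure** of $\sigma$ is given by $m_\sigma(f)=\mathbf E_\sigma\sum_{t<T}f(S_t,A_t)$. A learner obtains multipliers by reweighting the data of some policy, so we consider

$$\Lambda_K=\{\lambda\text{ finite}:0\le\lambda\le Km_\sigma\text{ for some }\sigma\},\qquad\Lambda_\infty=\bigcup_{K<\infty}\Lambda_K.$$

We take $K\ge1$. For $K<1$, lowering $Q$ at terminal states drives the Lagrangian to $-\infty$.

## 3. An Unconditional Lagrangian Duality

Fix bounded Borel functions $\ell\le u$ on $\mathcal S$, and let $\mathcal Q[\ell,u]$ be the set of Q-functions with $\ell(s)\le Q(s,a)\le u(s)$. This set need not contain a solution of the Bellman equation, so the saddle value need not be $J^*$. The following auxiliary problem will identify it.

**Definition.** A **plan** is a policy $\sigma$ together with $\mathcal F_t$-measurable modes $\xi_t\in\{0,1\}$ that vanish from some deterministic time on. Put $c_{10}=\ell$, $c_{01}=-u$ and $c_{00}=c_{11}=0$. The **profit** of the plan from the initial mode $\xi_{-1}=i$ is

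$$\Phi_i(\sigma,\xi)=\mathbf E_\sigma\sum_{t<T}\Big(\xi_tR_{t+1}+c_{\xi_{t-1}\xi_t}(S_t)\Big).$$

Let $F_i\in(-\infty,\infty]$ be the supremum of $\Phi_i$ over all plans.

In words, the agent may buy the reward stream at price $u$ and sell it at price $\ell$, as often as it likes. It starts as an owner in $F_1$ and as a non-owner in $F_0$. Never buying shows that $F_0\ge0$.

Every plan yields a multiplier.

**Lemma 1.1.** *For a plan $(\sigma,\xi)$, define $\lambda^\xi(f)=\mathbf E_\sigma\sum_{t<T}\xi_tf(S_t,A_t)$. Then, for $Q\in\mathcal Q[\ell,u]$ and $i\in\{0,1\}$,*

$$i\,\nu(Q)+\lambda^\xi(\mathcal BQ-Q)\ge\Phi_i(\sigma,\xi).$$

In the other direction, the switching problem yields a Q-function.

**Lemma 1.2.** *There are $Q^\circ\in\mathcal Q[\ell,u]$ and $w\in[0,F_0]$ such that*

$$\nu(Q^\circ)+w\le F_1,\qquad m_\sigma\big((\mathcal BQ^\circ-Q^\circ)^+\big)\le w\quad\text{for all }\sigma.$$

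The two bounds match.

**Theorem 1.** *In any episodic MDP, for any $K\in[1,\infty]$,*

$$\min_{Q\in\mathcal Q[\ell,u]}\ \sup_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda)=\sup_{\lambda\in\Lambda_K}\ \inf_{Q\in\mathcal Q[\ell,u]}\mathcal L(Q,\lambda)=F_1+(K-1)F_0,$$

*with the convention $0\cdot\infty=0$. A single function $Q^\circ$ attains the minimum for all $K$.*

*Proof idea:* The multiplier combines one unit of an owner's plan with $K-1$ units of a non-owner's plan. The minimizer is the difference between the owner's and the non-owner's value functions. Both may be unbounded, or even infinite, but the option to trade keeps their difference in $[\ell,u]$ at every finite horizon. Appendix B has the complete proofs. ∎

To obtain the value $J^*$ in every ELP, we must admit unbounded Q-functions. Let $\underline\tau(s)$ and $\bar\tau(s)$ be the infimum and the supremum of $\mathbf E[T]$ over policies started at $S_0=s$, which now also choose $A_0$. In an ELP, the set $\{\bar\tau<\infty\}$ contains $\mathcal S_\bot$, and no transition leaves it (Appendix A). In the next theorem, Q-functions and multipliers live on this set of states.

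Let $\mathcal Q_\tau$ consist of the Q-functions with $|Q|\le C\bar\tau$ and $V_Q\ge-C\underline\tau$ for some constant $C$. As usual in convex analysis, an integral whose positive part diverges is $+\infty$.

**Theorem 2.** *In any ELP, with $\lambda$ ranging over all finite nonnegative measures,*

$$\min_{Q\in\mathcal Q_\tau}\ \sup_{\lambda\ge0}\mathcal L(Q,\lambda)=\sup_{\lambda\ge0}\ \inf_{Q\in\mathcal Q_\tau}\mathcal L(Q,\lambda)=J^*.$$

*A fixed point of $\mathcal B$ attains the minimum. If $\mu$ is an optimal policy, then $m_\mu$ attains the outer supremum.*

See Appendix B.4 for the proof. In a finite ELP, $\mathcal Q_\tau$ contains every Q-function, so (1) is a special case.

## 4. The Duality Gap of Bounded Q-Functions

We now consider $\mathcal Q_b$, where each function is bounded but no common range is imposed. The dual side behaves as it does in finite spaces.

**Lemma 3.1.** *In any ELP, for $Q\in\mathcal Q_b$ and any policy $\sigma$,*

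$$\mathcal L(Q,m_\sigma)=J(\sigma)+\mathbf E_\sigma\sum_{t=1}^{T-1}\big(V_Q(S_t)-Q(S_t,A_t)\big).\tag{2}$$

*If $\lambda\in\Lambda_\infty$ is not an occupation measure, then $\inf_{Q\in\mathcal Q_b}\mathcal L(Q,\lambda)=-\infty$. Consequently, for every $K\in[1,\infty]$,*

$$\sup_{\lambda\in\Lambda_K}\inf_{Q\in\mathcal Q_b}\mathcal L(Q,\lambda)=J^*.$$

The **duality gap** is therefore

$$\operatorname{gap}_K=\inf_{Q\in\mathcal Q_b}\sup_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda)-J^*\ \ge0.$$

It is governed by rare, large swings of the cumulative reward. For $c>0$, define the **upward truncated variation** of an episode by

$$\mathrm{Up}_c=\max_{k\ge0,\ I_1,\dots,I_k}\ \sum_{j=1}^k\Big(\sum_{t\in I_j}R_t-c\Big),$$

where the $I_j$ are disjoint intervals of $\{1,\dots,T\}$. Define $\mathrm{Dn}_c$ in the same way with $-R$ in place of $R$. Both lie in $[0,bT]$ and are nonincreasing in $c$.

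**Theorem 3.** *In any ELP, for $1\le K<\infty$,*

$$\operatorname{gap}_K=\Big(\lim_{c\to\infty}\sup_\sigma\mathbf E_\sigma[Z+\mathrm{Dn}_c]-J^*\Big)+(K-1)\lim_{c\to\infty}\sup_\sigma\mathbf E_\sigma[\mathrm{Up}_c].$$

*Proof idea:* Apply Theorem 1 to the range $[-M,M]$, where every switch costs $M$, and let $M\to\infty$. Truncated variations measure the profit of switching *in hindsight*, so they bound the profit of plans from above. Conversely, a plan that follows online gradient ascent with a small step switches rarely. It earns almost as much as a clairvoyant who pays a much larger switching cost. The two limits therefore agree. See Appendix C.2. ∎

### 4.1 Necessary and sufficient conditions

Define

$$\delta=\lim_{c\to\infty}\sup_\sigma\mathbf E_\sigma[(T-c)^+].$$

Thus $\delta=0$ says that $T$ is uniformly integrable over policies. Such models are called **uniformly absorbing** (Feinberg and Piunovskiy, 2019). A sufficient condition is $\sup_\sigma\mathbf E_\sigma[T^p]<\infty$ for some $p>1$.

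**Theorem 4.** *Fix the dynamics of an ELP.*

1. *For $1\le K<\infty$, we have $\operatorname{gap}_K\le\big(b^-+(K-1)b^+\big)\delta$. If $R\ge0$, then*
$$\operatorname{gap}_K=(K-1)\lim_{c\to\infty}\sup_\sigma\mathbf E_\sigma[(Z-c)^+].$$
2. *For $1<K<\infty$, the gap vanishes for every bounded reward if and only if $\delta=0$.*
3. *For $K=\infty$, the gap vanishes for every bounded reward if and only if there is a constant $c$ such that $\mathbf E_\sigma[T-t\mid\mathcal F_t]\le c$ almost surely on $\{T>t\}$, for all $\sigma$ and $t$.*

The proof is in Appendix C.3. For $K=1$, Theorem 3 decides strong duality for each reward, but we give no criterion in terms of the dynamics alone.

Both coefficients in statement 1 are sharp. Take states $o,0,1,2,\dots$, with $0$ terminal and $\rho$ concentrated at $o$. Each state $k\ge1$ moves to $k-1$. At $o$, action $n\in\{1,2,\dots\}$ leads to state $n$ with probability $1/n$, and otherwise to $0$. Then $T$ equals $n+2$ or $2$, every policy has $\mathbf E[T]=3$, and $\delta=1$.

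- For $R\equiv1$, the gap is $K-1$.
- For $R\equiv-1$, we have $Z+\mathrm{Dn}_c=-\min\{T,c\}$. The minimax value is $-2$ while $J^*=-3$, so the gap is $1$.

Every policy is optimal in both cases. Two actions already suffice for $\delta>0$ (Piunovskiy and Zhang, 2024, Example 2), and hence for a gap.

The conditions in statements 2 and 3 differ. Remove $o$ and take $\rho(n)=2^{-n}$ for $n\ge1$. Then $\delta=0$, but the remaining time is unbounded. In this task, capping the weights is what restores strong duality.

### 4.2 Applications to Neural Networks

Let $\mathcal A$ be finite. Call a class $\mathcal N$ of bounded Borel Q-functions **universal** if, for every finite measure $m$, every bounded Borel Q-function is the $L^1(m)$-limit of a uniformly bounded sequence in $\mathcal N$.

For $\mathcal S\subseteq\mathbb R^d$, consider ReLU networks with one clipped output per action, allowing any size and any clipping level. This class is universal. Indeed, continuous functions are dense in $L^1(m)$, compact sets carry almost all of $m$, and these networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993).

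For general $\mathcal A$, let $\mathcal Q_a\subseteq\mathcal Q_b$ be the bounded upper semianalytic functions, for which near-greedy policies exist (Appendix A). Put $\|f\|_*=\sup_\sigma m_\sigma(|f|)$.

**Lemma 5.1.** *In an ELP with $\delta=0$, let $\mathcal N=\mathcal Q_a$, or let $\mathcal A$ be finite and $\mathcal N$ universal. Then $\inf_{Q\in\mathcal N}\|\mathcal BQ-Q\|_*=0$.*

**Theorem 5.** *Under the conditions of Lemma 5.1, for $1\le K<\infty$,*

$$\inf_{Q\in\mathcal N}\sup_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda)=\sup_{\lambda\in\Lambda_K}\inf_{Q\in\mathcal N}\mathcal L(Q,\lambda)=J^*.$$

See Appendix D for the proofs. The class $\mathcal N$ need not contain a solution of the Bellman equation, or even a function with $Q\ge\mathcal BQ$. The condition on $\delta$ cannot be weakened for $K>1$: by Theorem 4, with $R\equiv1$ every class of bounded functions has minimax value at least $J^*+(K-1)\delta$.

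## 5. Minimax Values vs Maximin Values

Huang (2022, Theorem 6) showed that in finite ELPs, exact solutions of the mirrored problem $\max_Q\min_\lambda\mathcal L$ have optimal greedy policies. We extend this to approximate solutions in general spaces. We also show that the order of optimization in the mirrored problem cannot be exchanged.

**Theorem 6.** *Under the conditions of Lemma 5.1, let $1\le K<\infty$ and $\Psi(Q)=\inf_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda)$.*

1. *We have $\sup_{Q\in\mathcal N}\Psi(Q)=J^*$. If $Q\in\mathcal N$ is within $\varepsilon$ of this supremum, then every $Q$-greedy policy is $\varepsilon$-optimal.*
2. *If $|\mathcal A|\ge2$ and $\rho(\mathcal S_\bot)<1$, then $\sup_{Q\in\mathcal Q_a}\mathcal L(Q,\lambda)=+\infty$ for every finite measure $\lambda\geq0$.*

*Proof idea:* By (2), $\Psi(Q)$ is a lower bound on the performance of $Q$-greedy policies, and Lemma 5.1 makes it nearly tight. For statement 2, raising the value of one action raises $V_Q$, while lowering it does not. No multiplier can offset both changes. See Appendix D.3. ∎

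Thus the mirrored problem has an infinite duality gap in every nontrivial finite ELP.

## 6. Related works

The Lagrangian, the ELP formulation and the distinction between minimax and maximin Q-functions are taken from Huang (2022). Identity (2) extends Lemma 2.2 of that paper. Convex programs for Q-functions and their duals were developed by Mehta and Meyn (2020) and Lu et al. (2022). Bounding the multiplier amounts to a hinge penalty, as in Desai et al. (2012). For finite discounted MDPs, Yang et al. (2026) prove that such a penalty is exact above a threshold. Theorem 1 also gives the value when the range excludes every feasible Q-function.

In infinite spaces, sufficient conditions for linear programming duality are known for discounted models (Hernández-Lerma and Lasserre, 1996), countable total-reward models (Altman, 1999), and average-cost models with countable actions (Yu, 2019). The closest results to Theorem 4 assume compact action sets and continuous transitions. Under those assumptions, uniform absorption is equivalent to compactness of the set of occupation measures (Dufour and Prieto-Rumeau, 2024), and to continuity of the map from trajectory laws to occupation measures (Piunovskiy and Zhang, 2024). Theorem 4 characterizes uniform absorption by duality and needs neither assumption. To our knowledge, the formulas in Theorems 1 and 3 and the equivalences in Theorem 4 are new.

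Several ingredients are borrowed. The proof of Theorem 2 adapts classical total-reward dynamic programming (Bertsekas and Shreve, 1978; Feinberg, 2002). The exclusion of spurious multipliers in Lemma 3.1 follows the treatment of phantom measures by Dufour and Prieto-Rumeau (2024). Subtracting two switching values is a known device for Dynkin games; see Martyr (2016) and its references. Truncated variation is due to Łochowski (2011), and inequality (7) is an instance of the dynamic regret analysis of Zinkevich (2003).

## A. On the Borel Formulation

A function $f$ is upper semianalytic (u.s.a.) if every set $\{f>c\}$ is analytic. We use the following facts from Bertsekas and Shreve (1978).

**(M1)** Borel functions are u.s.a., and u.s.a. functions are universally measurable. The u.s.a. class is closed under sums, maxima, pointwise limits, multiplication by nonnegative Borel functions, integration against Borel kernels, and suprema over $a$. Kernel integration also preserves universal measurability. (Lemma 7.30 and Propositions 7.46–7.48.)

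**(M2)** If $f(s,a)$ is u.s.a. and bounded above, then for each $\varepsilon>0$ there is a universally measurable $\phi$ with $f(s,\phi(s))\ge\sup_af(s,a)-\varepsilon$ for all $s$. (Proposition 7.50.)

**(M3)** For rewards of constant sign, the optimal total reward is u.s.a. and satisfies the Bellman equation. (Corollary 9.4.1 and Proposition 9.8.)

By (M3), $\bar\tau$ and $-\underline\tau$ are u.s.a., and

$$\bar\tau=1+\sup_a\mathcal P\bar\tau,\qquad\underline\tau=1+\inf_a\mathcal P\underline\tau.\tag{3}$$

In an ELP, $\bar\tau=H$ on $\mathcal S_\bot$. By (3), no transition leaves $\{\bar\tau<\infty\}$. Moreover, under every policy,

$$X_t=\bar\tau(S_t)\mathbb 1[T>t]\ \text{ is a nonnegative supermartingale with }X_0=H.\tag{4}$$

Huang (2022) requires finite expected time only for stationary policies, and takes all states to be reachable. In a finite model of that kind, value iteration converges to a finite limit (Bertsekas and Tsitsiklis, 1991; Huang, 2022, Theorem 1). For $R\equiv1$, the $n$-th iterate from zero equals $\sup_\sigma\mathbf E_\sigma[T\wedge n]$ at terminal states. Hence $H<\infty$, and the model is an ELP in our sense.

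## B. Proofs of the Unconditional Duality (Section 3)

### B.1 Proof of Lemma 1.1

The measure $\lambda^\xi$ is finite because $\xi_t$ vanishes after a deterministic time. Write $Q_t=Q(S_t,A_t)$. Conditioning on $\mathcal F_t$ and using $V_Q(S_{t+1})\ge Q_{t+1}$ gives

$$\lambda^\xi(\mathcal BQ-Q)\ge\mathbf E_\sigma\sum_{t<T}\xi_t\big(R_{t+1}+\mathbb 1[t+1<T]\,Q_{t+1}-Q_t\big).$$

Add $i\,\nu(Q)=\mathbf E_\sigma[\xi_{-1}Q_0]$ and collect the coefficients of each $Q_t$. The right side becomes

$$\mathbf E_\sigma\sum_{t<T}\big(\xi_tR_{t+1}+(\xi_{t-1}-\xi_t)Q_t\big).$$

Since $\ell\le Q\le u$, we have $(\xi_{t-1}-\xi_t)Q_t\ge c_{\xi_{t-1}\xi_t}(S_t)$. ∎

### B.2 Proof of Lemma 1.2

Set $W_0^i=c_{i0}$, so that $W_0^1=\ell$ and $W_0^0=0$. Define

$$W^i_{n+1}(s)=\max_{j\in\{0,1\}}\Big\{c_{ij}(s)+\sup_a\big[j\,r(s,a)+\mathcal PW^j_n(s,a)\big]\Big\}.\tag{5}$$

Each $W_n^i$ is bounded, and it is u.s.a. by (M1). We need three properties.

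*Monotonicity.* Choosing $j=0$ gives $W_1^i\ge W_0^i$. The recursion is monotone, so $W_n^i$ increases to a limit $W^i$, possibly infinite. In particular $W^0\ge0$.

*Bounded difference.* Let $x$ and $y$ be the suprema in (5) for $j=1$ and $j=0$. Then

$$W^1_{n+1}=\max\{x,\ y+\ell\},\qquad W^0_{n+1}=\max\{x-u,\ y\}.$$

Corresponding entries differ by $u$ and by $\ell$. Hence $\ell\le W_n^1-W_n^0\le u$ for all $n$.

*Attainability.* Fix $n$, $i$ and $\varepsilon>0$. At each time $t<n$, choose a maximizing mode and, by (M2), an $\varepsilon$-maximizing action in the formula for $W_{n-t}^{\xi_{t-1}}(S_t)$. At time $0$ all actions are equivalent, so the action drawn from $\nu$ will do. Put $\xi_t=0$ for $t\ge n$. The numbers $e_t=\mathbf E[W^{\xi_{t-1}}_{n-t}(S_t);T>t]$ satisfy

$$e_t\le\mathbf E\big[\xi_tR_{t+1}+c_{\xi_{t-1}\xi_t}(S_t);\,T>t\big]+e_{t+1}+\varepsilon\qquad(t<n),$$

and $e_n$ is the expected payment at time $n$. Summing gives $\nu(W^i_n)\le\Phi_i+n\varepsilon\le F_i+n\varepsilon$. Letting $\varepsilon\to0$ and then $n\to\infty$ gives $\nu(W^i)\le F_i$.

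Now put

$$V=\limsup_n\,(W_n^1-W_n^0),\qquad Q^\circ(s,a)=V(s),\qquad w=\nu(W^0).$$

Then $Q^\circ\in\mathcal Q[\ell,u]$ and $w\in[0,F_0]$. The identity $W^1=W^0+V$ holds everywhere, including where both sides are infinite. Hence $\nu(Q^\circ)+w=\nu(W^1)\le F_1$.

Choose $j=i$ in (5) and apply monotone convergence. For all $(s,a)$ this gives

$$W^1\ge r+\mathcal PW^1,\qquad W^0\ge\mathcal PW^0.$$

Let $\Delta=\mathcal BQ^\circ-Q^\circ=r+\mathcal PV-V$. Since $V$ is bounded, the first inequality reads $W^0\ge\Delta+\mathcal PW^0$. Together with the second, it gives $W^0\ge\Delta^++\mathcal PW^0$. Thus, for every policy,

$$\mathbf E_\sigma[W^0(S_t);T>t]\ge\mathbf E_\sigma[\Delta^+(S_t,A_t);T>t]+\mathbf E_\sigma[W^0(S_{t+1});T>t+1].$$

All terms are nonnegative, so iterating yields $w\ge m_\sigma(\Delta^+)$. ∎

### B.3 Proof of Theorem 1

First let $K<\infty$. Given plans $(\sigma,\xi)$ and $(\sigma',\xi')$, put $\lambda=\lambda^\xi+(K-1)\lambda^{\xi'}$. Let $\sigma''$ follow $\sigma$ with probability $1/K$, and $\sigma'$ otherwise. Then

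$$\lambda\le m_\sigma+(K-1)m_{\sigma'}=Km_{\sigma''},$$

so $\lambda\in\Lambda_K$. By Lemma 1.1, every $Q\in\mathcal Q[\ell,u]$ satisfies

$$\mathcal L(Q,\lambda)\ge\Phi_1(\sigma,\xi)+(K-1)\Phi_0(\sigma',\xi').$$

Hence $\sup_\lambda\inf_Q\mathcal L\ge F_1+(K-1)F_0$. By Lemma 1.2, every $\lambda\in\Lambda_K$ satisfies

$$\mathcal L(Q^\circ,\lambda)\le\nu(Q^\circ)+Kw\le F_1+(K-1)F_0.$$

Weak duality, $\sup\inf\le\inf\sup$, now gives both equalities. Since $Q^\circ$ does not depend on $K$, taking the supremum of both bounds over finite $K$ proves the case $K=\infty$. ∎

### B.4 Proof of Theorem 2

*Lower bound.* Let $Q\in\mathcal Q_\tau$ and let $\sigma$ be a policy. By (3) and (4), all terms below are integrable. Telescoping with $V_Q\ge Q$ gives, for $n\geq1$,

$$\nu(Q)+\mathbf E_\sigma\sum_{t<T\wedge n}(\mathcal BQ-Q)(S_t,A_t)\ge\mathbf E_\sigma\sum_{t=1}^{T\wedge n}R_t+\mathbf E_\sigma[V_Q(S_n);T>n].$$

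On $\{T>n\}$, the continuation of $\sigma$ is a policy started at $S_n$. Therefore

$$\mathbf E_\sigma[V_Q(S_n);T>n]\ge-C\,\mathbf E_\sigma[\underline\tau(S_n);T>n]\ge-C\,\mathbf E_\sigma[(T-n)^+],$$

and the last expression tends to zero. If $m_\sigma((\mathcal BQ-Q)^+)=\infty$, then $\mathcal L(Q,m_\sigma)=\infty$. Otherwise the left side of the telescoped inequality converges to $\mathcal L(Q,m_\sigma)$, by monotone convergence of its positive and negative parts. In both cases $\mathcal L(Q,m_\sigma)\ge J(\sigma)$.

*Upper bound.* Put $V_0=-b\underline\tau$ and $V_{n+1}=\sup_a(r+\mathcal PV_n)$. Each $V_n$ is u.s.a. and at most $nb$. By (3), $V_1\ge V_0$ and $V_n\le b\bar\tau$. So $V_n$ increases to a limit $V$ with $-b\underline\tau\le V\le b\bar\tau$.

On $\{\bar\tau<\infty\}$, let $Q^*=r+\mathcal PV$. Monotone convergence gives $V_{Q^*}=\sup_a\sup_n(r+\mathcal PV_n)=V$. Hence $\mathcal BQ^*=Q^*$. Also $|Q^*|\le b\bar\tau$ by (3), so $Q^*\in\mathcal Q_\tau$. For every $\lambda$ we get $\mathcal L(Q^*,\lambda)=\nu(Q^*)=\nu(V)$, because actions are equivalent at terminal states.

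It remains to show that $\nu(V_n)\le J^*$. At times $t<n$, choose $\varepsilon$-maximizing actions in the formula for $V_{n-t}(S_t)$. At time $n+k$, for $k\ge0$, choose an action with $1+\mathcal P\underline\tau\le\underline\tau+\varepsilon2^{-k-1}$. Both choices are possible by (M2) and (3). Telescoping each phase shows that the resulting policy $\sigma$ satisfies

$$\mathbf E_\sigma\sum_{t=1}^{T\wedge n}R_t-b\,\mathbf E_\sigma[\underline\tau(S_n);T>n]\ge\nu(V_n)-n\varepsilon,$$

$$\mathbf E_\sigma[(T-n)^+]\le\mathbf E_\sigma[\underline\tau(S_n);T>n]+\varepsilon.$$

Each reward after time $n$ is at least $-b$, so $J(\sigma)\ge\nu(V_n)-(n+b)\varepsilon$. Thus $\nu(V)\le J^*$. The two bounds and weak duality prove all the claims. ∎

## C. Proofs of the Gap Formula (Section 4)

### C.1 Proof of Lemma 3.1

Since $Q$ is bounded and $\mathbf E_\sigma[T]<\infty$, we have

$$m_\sigma(\mathcal BQ)=J(\sigma)+\mathbf E_\sigma\sum_{t=1}^{T-1}V_Q(S_t),\qquad m_\sigma(Q)=\nu(Q)+\mathbf E_\sigma\sum_{t=1}^{T-1}Q(S_t,A_t).$$

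This proves (2). The sum in (2) is nonnegative and vanishes at $Q=0$. So $\inf_Q\mathcal L(Q,m_\sigma)=J(\sigma)$.

Now suppose that $\lambda\le Km_\sigma$ for some finite $K$, and that $\inf_Q\mathcal L(Q,\lambda)>-\infty$. Take bounded Borel functions $g(s,a)$ and $f(s)$. Along each of the lines $Q=c(1-\gamma)g$ and $Q=c\gamma f$, the Lagrangian is affine in $c\in\mathbb R$. Both slopes must vanish:

$$\lambda((1-\gamma)g)=\nu(g),\qquad\lambda(\gamma f)=\lambda(\mathcal Pf).$$

Disintegrate $\lambda$ into its state marginal and a Borel kernel $\phi(da|s)$, which is a stationary policy. Take $f(s)=\int g(s,a)\phi(da|s)$, and define the substochastic kernel $\Gamma$ by $\Gamma g=\mathcal Pf$. Adding the two identities gives $\lambda=\nu+\lambda\Gamma$. Therefore

$$\lambda=\sum_{t<n}\nu\Gamma^t+\lambda\Gamma^n.$$

The sum increases to $m_\phi$. The functions $\Gamma^n1$ decrease to $h(s,a)$, the probability of never terminating when $\phi$ is followed after $(s,a)$.

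The policy that follows $\sigma$ through time $t$ and $\phi$ afterwards terminates almost surely. Hence $\mathbf E_\sigma[h(S_t,A_t);T>t]=0$ for every $t$. It follows that $m_\sigma(h)=0$, and so $\lambda(h)=0$. By dominated convergence, the mass of $\lambda\Gamma^n$ tends to zero. Thus $\lambda=m_\phi$. The last claim follows because every occupation measure lies in $\Lambda_1$. ∎

### C.2 Proof of Theorem 3

Write $F_i(M)$ for the switching values with $\ell=-M$ and $u=M$. They are nonincreasing in $M$, so Theorem 1 gives

$$\inf_{Q\in\mathcal Q_b}\sup_{\lambda\in\Lambda_K}\mathcal L=\lim_{M\to\infty}\big(F_1(M)+(K-1)F_0(M)\big).\tag{6}$$

Define the best profit in hindsight by

$$Y_i(c)=\max_{\zeta\in\{0,1\}^T}\sum_{t<T}\big(\zeta_tR_{t+1}-c|\zeta_t-\zeta_{t-1}|\big),\qquad\zeta_{-1}=i.$$

It is nonincreasing in $c$, and $|Y_i(c)|\le bT$. Let $y_i=\lim_{c\to\infty}\sup_\sigma\mathbf E_\sigma[Y_i(c)]$.

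A sequence with $k$ maximal runs of the value $1-i$ has between $k$ and $2k$ switches. Therefore

$$\mathrm{Up}_{2c}\le Y_0(c)\le\mathrm{Up}_c,\qquad Z+\mathrm{Dn}_{2c}\le Y_1(c)\le Z+\mathrm{Dn}_c.$$

So $y_1$ and $y_0$ are the two limits in the theorem. By (6), it suffices to show that $F_i(M)\to y_i$. Clearly $F_i(M)\le\sup_\sigma\mathbf E_\sigma[Y_i(M)]$. We prove that $F_i(M)\ge y_i$ for every $M$.

*A pathwise inequality.* Fix $\eta>0$. Let $x_0=i$, and let $x_{t+1}$ be the projection of $x_t+\eta R_{t+1}$ onto $[0,1]$. Take any sequence $\zeta$ as above, and put $d_t=(x_t-\zeta_{t-1})^2$, so that $d_0=0$. Projection does not increase the distance to $\zeta_t$, so

$$d_{t+1}\le(x_t-\zeta_t)^2+2\eta(x_t-\zeta_t)R_{t+1}+\eta^2b^2.$$

Moreover, $(x_t-\zeta_t)^2\le d_t+|\zeta_t-\zeta_{t-1}|$. This is an equality when there is no switch, and otherwise the left side is at most $1$. Sum over $t<T$, use $d_T\ge0$, divide by $2\eta$, and maximize over $\zeta$. We obtain

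$$\sum_{t<T}x_tR_{t+1}\ge Y_i\Big(\frac1{2\eta}\Big)-\frac{\eta b^2}{2}\,T.\tag{7}$$

*Rounding to a plan.* Fix $\sigma$. Add to its private randomness an independent variable $\omega$, uniform on $(0,1)$. Set $\xi_t=\mathbb 1[\omega<x_t]$ for $t<n$, and $\xi_t=0$ for $t\ge n$. Then $\xi_0=i$.

Conditionally on the trajectory, $\xi_t$ has mean $x_t$ for $t<n$. A switch at a time $1\le t<n$ has conditional probability $|x_t-x_{t-1}|\le\eta b$. At most one more switch occurs at time $n$. Hence

$$F_i(M)\ge\mathbf E_\sigma\sum_{t<T\wedge n}x_tR_{t+1}-M\eta bH-M\,\mathbf P_\sigma[T>n].$$

Let $n\to\infty$ by dominated convergence, apply (7), and take the supremum over $\sigma$. This gives

$$F_i(M)\ge y_i-\eta\,(b^2/2+Mb)\,H.$$

Letting $\eta\to0$ completes the proof. ∎

### C.3 Proof of Theorem 4

*Statement 1.* A nonempty family of intervals pays $c$ at least once. So $\mathrm{Up}_c\le(b^+T-c)^+$ and $\mathrm{Dn}_c\le(b^-T-c)^+$, and Theorem 3 gives the bound. If $R\ge0$, then $\mathrm{Dn}_c=0$ and $\mathrm{Up}_c=(Z-c)^+$, which gives the formula.

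*Statement 2.* If $\delta=0$, the bound in statement 1 is zero. Conversely, for $R\equiv1$ we have $Z=T$, so the gap is $(K-1)\delta$.

*Statement 3.* Suppose that the constant $c$ exists, and take $M\ge bc$. For a plan with initial mode $i$, let $\theta$ be the first $t<T$ with $\xi_t\ne i$, or $\infty$ if there is none. The realized profit is at most

$$iZ+\mathbb 1[\theta<T]\,\big(b(T-\theta)-M\big).$$

Conditioning on $\mathcal F_t$ on each event $\{\theta=t\}$ shows that the second term has nonpositive mean. Thus $F_0(M)=0$ and $F_1(M)\le J^*$. Theorem 1 gives $\operatorname{gap}_\infty=0$.

Conversely, suppose that $\operatorname{gap}_\infty=0$ for $R\equiv1$. Then the value in Theorem 1 is finite for some range $[-M,M]$, which forces $F_0(M)=0$. Fix $\sigma$, $t$ and an event $D\in\mathcal F_t$ with $D\subseteq\{T>t\}$. For $n>t$, the plan $\xi_k=\mathbb 1_D\,\mathbb 1[t\le k<n]$ has profit

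$$\mathbf E_\sigma[(T\wedge n)-t-M;\,D]-M\,\mathbf P_\sigma[D\cap\{T>n\}]\le0.$$

Letting $n\to\infty$ gives $\mathbf E_\sigma[T-t;D]\le M\,\mathbf P_\sigma[D]$. So the condition holds with $c=M$. ∎

## D. Proofs of the Approximation and Maximin Results (Sections 4.2 and 5)

### D.1 Proof of Lemma 5.1

*The class $\mathcal Q_a$.* For $0<\beta<1$, iterate the contraction $Q\mapsto r+\beta\mathcal PV_Q$ from zero. The limit $Q_\beta$ lies in $\mathcal Q_a$ by (M1). Induction with (3) gives $|Q_\beta|\le b\min\{(1-\beta)^{-1},\bar\tau\}$. Since $\mathcal BQ_\beta-Q_\beta=(1-\beta)\mathcal PV_{Q_\beta}$, we have

$$m_\sigma(|\mathcal BQ_\beta-Q_\beta|)\le b\,\mathbf E_\sigma\sum_{t=1}^{T-1}\min\{1,(1-\beta)\bar\tau(S_t)\}.$$

By (4) and the maximal inequality, the event $D=\{\sup_tX_t>k\}$ has probability at most $H/k$. Outside $D$, the sum is at most $(1-\beta)kT$. On $D$, it is at most $T\le c+(T-c)^+$. Hence

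$$\|\mathcal BQ_\beta-Q_\beta\|_*\le b\Big((1-\beta)kH+\frac{cH}{k}+\sup_\sigma\mathbf E_\sigma[(T-c)^+]\Big).$$

Let $\beta\to1$, then $k\to\infty$, then $c\to\infty$. The bound tends to $b\delta=0$.

*Universal classes.* Let $\bar\sigma$ choose actions uniformly, and put $\bar m=m_{\bar\sigma}$. For $f\ge0$, induction on $t$ using $f(s,a)\le\sum_{a'}f(s,a')$ gives

$$\mathbf E_\sigma[f(S_t,A_t);T>t]\le|\mathcal A|^t\,\mathbf E_{\bar\sigma}[f(S_t,A_t);T>t].$$

Splitting the episode at time $n$, we get for every bounded $f$

$$\|f\|_*\le|\mathcal A|^n\,\bar m(|f|)+\|f\|_\infty\sup_\sigma\mathbf E_\sigma[(T-n)^+].\tag{8}$$

The function $Q_\beta$ agrees $\bar m$-almost everywhere with a bounded Borel function. So there are uniformly bounded $Q_j\in\mathcal N$ with $\bar m(|Q_j-Q_\beta|)\to0$. Put $f_j=(\mathcal BQ_j-Q_j)-(\mathcal BQ_\beta-Q_\beta)$. From $|V_{Q_j}-V_{Q_\beta}|\le\sum_a|Q_j-Q_\beta|$ we get

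$$\bar m(|f_j|)\le(|\mathcal A|+1)\,\bar m(|Q_j-Q_\beta|)\to0.$$

The $f_j$ are uniformly bounded. Apply (8), letting $j\to\infty$ and then $n\to\infty$. Since $\delta=0$, this gives $\|f_j\|_*\to0$. The claim now follows from the first part. ∎

### D.2 Proof of Theorem 5

In both cases $\mathcal N\subseteq\mathcal Q_a$. For $Q\in\mathcal Q_a$, we claim that

$$\inf_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda)\le J^*\le\sup_{\lambda\in\Lambda_K}\mathcal L(Q,\lambda).\tag{9}$$

The right inequality follows from (2). For the left one, (M2) provides a policy $\sigma$ with $V_Q(S_t)-Q(S_t,A_t)\le\varepsilon$ for all $t\ge1$. Then (2) gives $\mathcal L(Q,m_\sigma)\le J^*+\varepsilon H$.

Every $\lambda\in\Lambda_K$ satisfies $|\mathcal L(Q,\lambda)-\nu(Q)|\le K\|\mathcal BQ-Q\|_*$. So the two ends of (9) differ by at most $2K\|\mathcal BQ-Q\|_*$. By Lemma 5.1,

$$\inf_{Q\in\mathcal N}\sup_{\lambda\in\Lambda_K}\mathcal L=J^*=\sup_{Q\in\mathcal N}\inf_{\lambda\in\Lambda_K}\mathcal L.\tag{10}$$

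Finally, $\sup_{\lambda\in\Lambda_K}\inf_{Q\in\mathcal N}\mathcal L$ is at least $J^*$ by (2), and at most $J^*$ by (10) and weak duality. ∎

### D.3 Proof of Theorem 6

*Statement 1.* The value is given by (10). If $\mu$ is $Q$-greedy, the sum in (2) vanishes. Hence $J(\mu)=\mathcal L(Q,m_\mu)\ge\Psi(Q)\ge J^*-\varepsilon$.

*Statement 2.* For $c\in\mathbb R$,

$$\mathcal L(c(1-\gamma),\lambda)=\lambda(r)+c\,\big(1-\lambda(\mathcal S_\bot\times\mathcal A)\big).$$

This is unbounded above unless $\lambda(\mathcal S_\bot\times\mathcal A)=1$. In the remaining case, $\lambda(\mathcal P1)\ge1-\rho(\mathcal S_\bot)>0$. Fix an action $a_0$ and put $f(s,a)=\gamma(s)\mathbb 1[a=a_0]$. For $c>0$ we have $V_{cf}=c\gamma$, and $V_{-cf}=0$ because a second action exists. Thus

$$\mathcal L(cf,\lambda)+\mathcal L(-cf,\lambda)=2\lambda(r)+c\,\lambda(\mathcal P1),$$

which tends to $+\infty$ as $c\to\infty$. ∎
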